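\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}

\title[The folded normal frontier estimator]{A Short Proof of the Limit Theorem for the Folded Normal Stochastic Frontier Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the limit theorem of Centorrino and P\'erez-Urdiales for maximum likelihood in a stochastic frontier model with endogeneity, at the point where inefficiency is independent of the control functions and the information matrix is singular. The proof uses neither the closed form of the likelihood nor any general theorem on singular or boundary problems, and it needs four derivatives instead of six. It also corrects the statement. The $n^{1/4}$ rate stands, but the Gaussian limit must be projected on the positive semidefinite matrices of rank at most one, not on an orthant, and the limit of the regular parameters needs one more term. We prove the nondegeneracy that the original argument leaves implicit, assuming relevant instruments or exponential scaling. Examples show why the statement has to be amended.
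\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Several likelihood methods are available for stochastic frontiers with endogenous regressors \citep{kutlu2010,amsler2016,amsler2017}. The model of \citet{cp2023}, henceforth CP, lets the regressors depend on inefficiency as well as on noise, through a folded normal law with a dependence parameter $\rho\in\R^d$.\footnote{Numbering and statements refer to the arXiv version of CP dated March 23, 2021. We have not compared it with the journal text.} At $\rho=0$ the score for $\rho$ vanishes identically. The main result of CP, their Theorem 2.1, gives the rate and the limit law of the maximum likelihood estimator at this point.

The only proof we know is the original one. It differentiates the closed-form log-likelihood twice and evaluates skew-normal moments, with third and fourth derivatives treated in a supplement. It then imports information identities from \citet{rot2000} and three theorems from \citet{andrews1999}.

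In this paper we replace all of this with a direct argument in three steps. First, the log-likelihood is even in $\rho$, so its Taylor polynomial is a polynomial in $\rho\rho'$. All the identities we need among its coefficients come from one fact: the density has mass one along a parabola. Second, by the heat equation, the score for $\rho\rho'$ is a multiple of the score for the inefficiency variance. A third cumulant then shows that the information is nondegenerate. Third, the estimator is asymptotically a nearest point of a closed cone, and nearest points are almost surely unique.

We do not prove the theorem exactly as printed, because its Part (i) is false. When $d\ge2$, the printed limit of the matrices $\sqrt n\,\hat\rho\hat\rho'$, which have rank at most one, has higher rank with positive probability. The printed limit of the other parameters also lacks a term. We prove the corrected Part (i), and Part (ii) unchanged, in every dimension and for nonlinear frontier and scaling functions. We state as a hypothesis the relevance of the instruments, which CP require only in words. Without some such condition their limit need not be well defined.

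Most of the ingredients are known. The use of $\rho\rho'$ and the remark on evenness are in CP, and the singularity of the folded normal was studied by \citet{sundberg1974}. Projection on a cone goes back to \citet{chernoff1954}. The closest precedent for our limit is in \citet{ks2012}, who expand mixture likelihoods in squares and cross products and project on the cone that these generate. \citet{abs2020} treat tests when the information has nullity above one, \citet{coatanhay2026} a scalar reflection symmetry, and \citet{concordet2026} semidefinite rank constraints. The general theorems of \citet{andrews1999} and \citet{concordet2026} take a quadratic expansion and nonsingular information as hypotheses, so citing them would not dispense with our first two steps. Differentiating the total mass is the device of \citet{bartlett1953}. The heat equation is familiar from normal mixtures \citep{ks2015}, and the third cumulant from moment estimators of frontiers \citep{olson1980}. Almost everywhere uniqueness of nearest points is due to \citet{erdos1945}; we derive it with the convex function of \citet{asplund1969}.

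Section \ref{sec:model} sets out the model and the results, and Section \ref{sec:conclusion} concludes. The whole proof is in Appendix \ref{sec:appA}. Appendix \ref{sec:appB} only justifies the corrections.

\section{Statistical Model}\label{sec:model}

Log output is
\[
Y=m(X,\beta)+V-U_0\,g(Z,\delta),
\]
where $m$ and $g>0$ are known functions, $X\in\R^p$ are inputs, and $Z\in\R^k$, $k\ge0$, are environmental variables. Let $R\in\R^d$ list the distinct components of $(X,Z)$. The first stage is $R=W\gamma+\eta$, with instruments $W$, and $W\gamma_Z$ is the part of $W\gamma$ that corresponds to $Z$. Let $D$ be the diagonal matrix of standard deviations of $\eta$, let $C$ be its correlation matrix, and put $\xi=C^{-1}D^{-1}(R-W\gamma)$. We write $\rho$ for the $\rho_U$ of CP. Their Assumptions 2.1--2.3 amount to the following.

\begin{assumption}\label{ass:model}
$W$ is independent of $(V,U_0,\eta)$, and $\eta\sim N(0,DCD)$ is nondegenerate. Given $\eta$, the variables $V$ and $U_0$ are independent, with
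\[
V\sim N\big(\sigma_V\rho_V'\xi,\ \sigma_V^2(1-\rho_V'C^{-1}\rho_V)\big),\qquad
U_0\sim\big|N\big(\sigma_U\rho'\xi,\ \sigma_U^2(1-\rho'C^{-1}\rho)\big)\big|,
\]
and both variances are positive.
\end{assumption}

The parameter is $\theta=(\theta_1,\rho)$, where $\theta_1\in\R^{d_1}$ collects $\beta,\delta,\sigma_V^2,\sigma_U^2,\rho_V,\gamma$ and the free entries of $D$ and $C$. Put $s=\sigma_Ug(Z,\delta)$ and
\begin{equation}\label{eq:indices}
\begin{aligned}
\mu&=m(X,\beta)+\sigma_V\rho_V'\xi,&\qquad v&=\sigma_V^2(1-\rho_V'C^{-1}\rho_V),\\
b&=s\,\rho'\xi,& w&=s^2(1-\rho'C^{-1}\rho).
\end{aligned}
\end{equation}
Given $(R,W)$, $Y$ has the law of $\mu+\sqrt v\,N_1-|b+\sqrt w\,N_2|$, with $N_1,N_2$ independent standard normals. Let $f$ be the normal density of $R$ given $W$, and $\phi_v$ the $N(0,v)$ density. The likelihood of one observation is
\begin{equation}\label{eq:lik}
\Lc(\theta)=f\,\psi(Y),\qquad \psi(y)=\int_{\R}\phi_v(y-\mu+|u|)\,\phi_w(u-b)\,du .
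\end{equation}
Each derivative of the integrand in $(\mu,v,b,w)$ is bounded by $c_1e^{-c_2(y^2+u^2)}$ for some $c_1,c_2>0$, locally uniformly on $\{v,w>0\}$. Hence $\psi$ and its moments $\int y^j\psi\,dy$, $j\ge0$, may be differentiated under the integral sign. So may the integral of $f$. The substitution $u\mapsto-u$ and the heat equation for $\phi_w$ give
\begin{equation}\label{eq:facts}
\psi\text{ is even in }b,\qquad \partial_b^2\psi=2\,\partial_w\psi .
\end{equation}
In particular, $\ell=\log\Lc$ is even in $\rho$.

\subsection{Identification}

From now on the true value is $\theta_0=(\theta_{1,0},0)$, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{ass:smooth}
On a ball around $\theta_0$, $m$ and $g$ are four times continuously differentiable in the parameters, and the derivatives of $\ell$ of orders one to four are bounded by an integrable random variable $M$. The first and second derivatives of $\ell$ at $\theta_0$ are square-integrable.
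\end{assumption}

\begin{assumption}\label{ass:first}
$E[\nabla^2_{\theta_1\theta_1'}\ell(\theta_0)]$ is negative definite.
\end{assumption}

\begin{assumption}\label{ass:relevance}
Either no nontrivial linear combination of the components of $W\gamma_Z$ is almost surely constant at the true $\gamma$, or $g(z,\delta)=\exp(z'\delta)$.
\end{assumption}

Assumption \ref{ass:smooth} weakens Assumption A.1 of CP, which asks for six square-integrable derivatives. We read that assumption as they use it, namely as a bound near $\theta_0$ that controls the Taylor remainder. Assumption \ref{ass:first} is their Assumption 2.4. Our Assumption \ref{ass:relevance} is void when $k=0$. Its first alternative is the usual rank condition on the instruments, imposed for $Z$ only. Its second covers the scaling function in the simulations and application of CP.

Define
\[
h(\theta)=\begin{pmatrix}\theta_1-\theta_{1,0}\\ \vect(\rho\rho')\end{pmatrix},\qquad
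S=\begin{pmatrix}\nabla_{\theta_1}\ell(\theta_0)\\ \tfrac12\vect\nabla^2_{\rho\rho'}\ell(\theta_0)\end{pmatrix},\qquad
\I=E[SS']=\begin{bmatrix}\I_{11}&\I_{12}\\ \I_{21}&\I_{22}\end{bmatrix}.
\]
The matrix $\I$ is the $\I_1$ of CP. The map $h$ takes values in the closed cone
\[
K=\R^{d_1}\times T,\qquad T=\{\vect(cc'):c\in\R^d\}.
\]
The linear span of $K$ is $\Ec=\R^{d_1}\times\{\vect A:A=A'\}$, and $S$ takes values in $\Ec$.

\begin{proposition}\label{prop:expansion}
Under Assumptions \ref{ass:model} and \ref{ass:smooth}, there are an integrable random matrix $H$, with upper left block $-\nabla^2_{\theta_1\theta_1'}\ell(\theta_0)$, and random variables $\omega_\epsilon\ge0$, with $E[\omega_\epsilon]\to0$ as $\epsilon\downarrow0$, such that:
\begin{itemize}
\item[(i)] for small $\epsilon$, whenever $h=h(\theta)$ satisfies $|h|\le\epsilon$,
\[
\big|\ell(\theta)-\ell(\theta_0)-h'S+\tfrac12h'Hh\big|\le\omega_\epsilon|h|^2;
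\]
\item[(ii)] $E[S]=0$, and $x'E[H]x=x'\I x$ for all $x\in K$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:info}
Under Assumptions \ref{ass:model}--\ref{ass:relevance}, $\I$ is positive definite on $\Ec$.
\end{proposition}

The information equality in Proposition \ref{prop:expansion}(ii) is needed only on the cone $K$, and $H$ is never computed. The two propositions give $E[\ell(\theta)-\ell(\theta_0)]=-\frac12h'\I h+o(|h|^2)<0$ for $\theta\ne\theta_0$ near $\theta_0$, so the model is locally identified.

\subsection{Estimation and Inference}

Let $\ell_n$ be the log-likelihood of $n$ iid observations, and let $\hat\theta_n=(\hat\theta_1,\hat\rho)$ maximize it over $\bar\Theta$. We keep the sign normalization of CP and their conditions for consistency.

\begin{assumption}\label{ass:space}
$\bar\Theta$ is compact and contains every $\theta$ near $\theta_0$ for which the first coordinate of $\rho$ is nonnegative. On $\bar\Theta$, $\ell$ is continuous, $E[\sup|\ell|]<\infty$, and $\theta_0$ is the unique maximizer of $E[\ell]$.
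\end{assumption}

Compactness, continuity, an integrable envelope and a unique maximizer imply $\hat\theta_n\xrightarrow{p}\theta_0$ \citep[Theorem 2.1 and Lemma 2.4]{nm1994}. They are used for nothing else.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:model}--\ref{ass:space} hold. Let $\zeta=(\zeta_1,\zeta_2)\sim N(0,\I^-)$, where $\I^-$ is the Moore--Penrose inverse, and put
\[
B=\I_{11}^{-1}\I_{12},\qquad G=\zeta_1+B\zeta_2,\qquad
Q(\tau)=(\tau-\zeta_2)'\big[\I_{22}-\I_{21}\I_{11}^{-1}\I_{12}\big](\tau-\zeta_2).
\]
Almost surely $Q$ has a unique minimizer $\hat\tau$ on $T$. The vector $G\sim N(0,\I_{11}^{-1})$ is independent of $\hat\tau$, and
\begin{itemize}
\item[(i)] $\displaystyle \sqrt n\begin{pmatrix}\hat\theta_1-\theta_{1,0}\\ \vect(\hat\rho\hat\rho')\end{pmatrix}\xrightarrow{d}\begin{pmatrix}G-B\hat\tau\\ \hat\tau\end{pmatrix}$;
\item[(ii)] $n^{1/4}\hat\rho=O_P(1)$.
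\end{itemize}
Assumption \ref{ass:relevance} may be replaced by the conclusion of Proposition \ref{prop:info}.
\end{theorem}

By the last sentence, Assumption \ref{ass:relevance} loses nothing relative to the original argument, whose appeal to \citet{andrews1999} presupposes nonsingular information.

The statement printed in CP differs from (i) in two places.\footnote{It also has $\operatorname{vech}$ on the left and a vector of length $d^2$ on the right. We use $\vect$ on both sides. Our $(\zeta_1,\zeta_2)$ is their $(Z_{\theta_1},Z_{\rho_U\rho_U'})$.} It minimizes $Q$ over the orthant $T_1=\{\tau\in\R^{d^2}:\tau\ge0\}$ instead of $T$, and it has $\zeta_1$ instead of $G$. The next result shows that both changes are necessary, and that Assumption \ref{ass:relevance} cannot simply be omitted.

\begin{proposition}\label{prop:printed}
\leavevmode
\begin{itemize}
\item[(i)] Under Assumptions \ref{ass:model}--\ref{ass:space} with $d\ge2$, the printed limit law is never correct.
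\item[(ii)] Under the same assumptions with $d=1$, it is correct if and only if $\I_{12}=0$.
\item[(iii)] Among the models satisfying Assumptions 2.1--2.4 and A.1 of CP, there is one covered by (i), and one covered by (ii) with $\I_{12}\ne0$. There is also one, violating our Assumption \ref{ass:relevance}, in which $Q$ never has a unique minimizer on $T_1$.
\end{itemize}
\end{proposition}

\section{Conclusions}\label{sec:conclusion}

The behavior of the estimator at $\rho=0$ follows from the two identities in \eqref{eq:facts}, the unit mass of the density and the skewness of the half-normal law. The $n^{1/4}$ rate found by CP is confirmed. With two or more endogenous variables, however, the limit is a projection on a nonconvex cone. Simulations of it should therefore minimize $Q(\vect(cc'))$ over $c\in\R^d$ rather than solve a quadratic program on the orthant. We have not examined the effect of this change on the numerical results of CP.

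\appendix
\numberwithin{equation}{section}

\section{Main Proofs}\label{sec:appA}

\subsection{Proof of Proposition \ref{prop:expansion}}

(i) Take the Taylor polynomial of degree four of $\ell(\theta)-\ell(\theta_0)$ at $\theta_0$. Since $\ell$ is even in $\rho$, each monomial has even degree in $\rho$ and is therefore a product of coordinates of $h$. Fix one such factorization for each monomial. The terms with one factor add up to $h'S$. Those with two factors add up to $-\frac12h'Hh$, which defines a symmetric $H$ with entries bounded by a constant times $M$. The other terms are bounded by a constant times $M|h|^3$ when $|h|\le1$.

Since $|\vect(\rho\rho')|=|\rho|^2$, we have $|\theta-\theta_0|^4\le4|h|^2$ when $|h|\le1$. So the Taylor remainder is $o(|h|^2)$ for each observation, and is bounded by a constant times $M|h|^2$. Let $\omega_\epsilon$ be the supremum, over $0<|h|\le\epsilon$, of the left side in (i) divided by $|h|^2$. It tends to zero pointwise and is dominated by a multiple of $M$, so $E[\omega_\epsilon]\to0$.

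(ii) Fix $x=(a,\vect(cc'))\in K$ and consider the parabola
\begin{equation}\label{eq:parabola}
\theta(t)=(\theta_{1,0}+t^2a,\ tc),\qquad h(\theta(t))=t^2x .
\end{equation}
Exponentiating (i) gives
\begin{equation}\label{eq:ratio}
\frac{\Lc(\theta(t))}{\Lc(\theta_0)}=1+t^2\,x'S+\frac{t^4}{2}\,x'(SS'-H)x+o(t^4).
\end{equation}
Both $\psi$ and $f$ have mass one for every $t$. Differentiating under the integral sign at $t=0$, we get for $j=2,4$
\[
E\Big[\frac{\partial_t^j\Lc}{\Lc}\,\Big|\,R,W\Big]=\frac1f\,\partial_t^j\!\int f\psi\,dy=\frac{\partial_t^jf}{f},\qquad
E\Big[\frac{\partial_t^jf}{f}\,\Big|\,W\Big]=\partial_t^j\!\int f\,dr=0 .
\]
The coefficients of $t^2$ and $t^4$ in \eqref{eq:ratio} are integrable, and so have mean zero. Thus $x'E[S]=0$ and $x'E[H]x=x'\I x$. Since $K$ spans $\Ec$ and $E[S]\in\Ec$, we get $E[S]=0$. \qed

\subsection{Proof of Proposition \ref{prop:info}}

Let $x=(a,\vect A)\in\Ec$ satisfy $x'S=0$ almost surely. We show that $x=0$. Everything is evaluated at $\theta_0$, where $b=0$ and $w=s^2$. By \eqref{eq:indices} and \eqref{eq:facts}, $\nabla_\rho\psi=0$ and
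\begin{equation}\label{eq:heat}
\tfrac12\nabla^2_{\rho\rho'}\psi=\tfrac12s^2\xi\xi'\,\partial_b^2\psi-s^2C^{-1}\partial_w\psi=s^2(\xi\xi'-C^{-1})\,\partial_w\psi .
\end{equation}
Let a dot denote the derivative in $\theta_1$ along $a$. Then
\begin{equation}\label{eq:score}
\psi\,x'S=\frac{\dot f}{f}\,\psi+\big(\dot\mu\,\partial_\mu+\dot v\,\partial_v+\nu\,\partial_w\big)\psi,
\qquad \nu=2s\dot s+s^2\big\{\xi'A\xi-\tr(C^{-1}A)\big\}.
\end{equation}
The coefficients $\dot f/f,\dot\mu,\dot v,\nu$ do not involve $y$. For almost every $(R,W)$, the expression for $\psi\,x'S$ vanishes for almost all $y$. Integrating it in $y$ gives $\dot f=0$. Hence the derivative $\dot\mu\,\partial_\mu+\dot v\,\partial_v+\nu\,\partial_w$ annihilates every moment of $\psi$, and therefore its third cumulant. That cumulant is $-\kappa w^{3/2}$, where $\kappa=\sqrt{2/\pi}\,(4/\pi-1)>0$ is the third cumulant of $|N_2|$. So $\nu=0$.

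Put $\tilde A=D^{-1}C^{-1}AC^{-1}D^{-1}$. The equation $\nu=0$ reads
\[
(R-W\gamma)'\tilde A(R-W\gamma)=\chi(Z),\qquad \chi(Z)=\tr(C^{-1}A)-2\dot s/s .
\]
Given $W$, the vector $R$ has a positive density. So, for almost every $W$, the polynomial $r\mapsto(r-W\gamma)'\tilde A(r-W\gamma)$ agrees almost everywhere with the fixed function $\chi$ of the subvector $z$ of $r$. If $g=\exp(z'\delta)$, then $\chi$ is affine and $\tilde A=0$. In the other case of Assumption \ref{ass:relevance}, note that the polynomial involves only $z$ and does not depend on $W$. Thus $\tilde A$ vanishes outside its block $\tilde A_{ZZ}$, and the linear coefficient $-2\tilde A_{ZZ}W\gamma_Z$ is almost surely constant. Again $\tilde A=0$.

Hence $A=0$ and $x=(a,0)\in K$. By Proposition \ref{prop:expansion}(ii), $0=x'\I x=-a'E[\nabla^2_{\theta_1\theta_1'}\ell(\theta_0)]a$, and Assumption \ref{ass:first} gives $a=0$. \qed

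\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:info}, $\langle x,z\rangle=x'\I z$ is an inner product on $\Ec$. Write $\|\cdot\|$ for its norm. As $\I$ vanishes on $\Ec^\perp$, the matrix $\I\I^-$ is the Euclidean projector onto $\Ec$, and $\zeta$ has a density on $\Ec$. The central limit theorem gives $\zeta^{(n)}=\I^-n^{-1/2}\sum_iS_i\xrightarrow{d}\zeta$.

Let $\theta_n\xrightarrow{p}\theta_0$ and $x_n=\sqrt n\,h(\theta_n)\in K$. Sum Proposition \ref{prop:expansion}(i) over the sample. The average of the $H_i$ tends to $E[H]$, whose quadratic form on $K$ is $\|\cdot\|^2$. For each small $\epsilon$, with probability tending to one, the error is at most $|x_n|^2$ times an average with mean $E[\omega_\epsilon]$. Markov's inequality and $\epsilon\downarrow0$ give
\begin{equation}\label{eq:quad}
2\{\ell_n(\theta_n)-\ell_n(\theta_0)\}=2\langle x_n,\zeta^{(n)}\rangle-(1+o_P(1))\|x_n\|^2 .
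\end{equation}

\emph{Rate.} Take $\theta_n=\hat\theta_n$ and write $\hat x_n=\sqrt n\,h(\hat\theta_n)$. The left side of \eqref{eq:quad} is nonnegative, so $(1+o_P(1))\|\hat x_n\|\le2\|\zeta^{(n)}\|$ and $\hat x_n=O_P(1)$. Since $\sqrt n\,|\hat\rho|^2\le|\hat x_n|$, this is Part (ii).

\emph{Limit.} Fix $x=(a,\vect(cc'))\in K$, choosing the sign of $c$ so that its first coordinate is nonnegative. The point $\theta(n^{-1/4})$ of \eqref{eq:parabola} lies in $\bar\Theta$ for large $n$ and has $x_n=x$. Its likelihood is at most that of $\hat\theta_n$, so \eqref{eq:quad} gives
\[
\|\hat x_n-\zeta^{(n)}\|^2\le\|x-\zeta^{(n)}\|^2+o_P(1).
\]
The pairs $(\hat x_n,\zeta^{(n)})$ are tight. Let $(\hat x,\zeta)$ be a weak limit along a subsequence. Almost surely $\hat x\in K$, and $\|\hat x-\zeta\|\le\|x-\zeta\|$ for all $x$ in a countable dense subset of $K$, hence for all $x\in K$. So $\hat x$ is a point of $K$ nearest to $\zeta$.

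The function
\[
F(z)=\sup_{x\in K}\big\{\langle x,z\rangle-\tfrac12\|x\|^2\big\}=\tfrac12\|z\|^2-\tfrac12\min_{x\in K}\|x-z\|^2
\]
is finite and convex on $\Ec$, and every point of $K$ nearest to $z$ is a subgradient of $F$ at $z$. A finite convex function on a Euclidean space is differentiable almost everywhere, and where it is, the gradient is its only subgradient \citep[Theorems 25.5 and 25.1]{rock1970}. As $\zeta$ has a density, its nearest point is almost surely unique and equals $\nabla F(\zeta)$. All subsequential limits therefore have the same law, and $\hat x_n\xrightarrow{d}\nabla F(\zeta)$.

Completing the square gives
\[
\|(a,\tau)-\zeta\|^2=(a-G+B\tau)'\I_{11}(a-G+B\tau)+Q(\tau).
\]
Since $a$ is unrestricted, $Q$ has a unique minimizer $\hat\tau$ on $T$ and the nearest point is $(G-B\hat\tau,\hat\tau)$. This is Part (i). Finally, $\I_{11}G$ is the first block of $\I\zeta\sim N(0,\I)$, and $\operatorname{Cov}(\I\zeta,\zeta)=\I\I^-$ is block diagonal. So $G\sim N(0,\I_{11}^{-1})$ is independent of $\zeta_2$, and hence of $\hat\tau$. \qed

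\section{Counterexamples to the Printed Statement}\label{sec:appB}

We prove Proposition \ref{prop:printed}. Nothing here is used in Appendix \ref{sec:appA}.

(i) The vector $\zeta_2$ is a nondegenerate Gaussian on the vectorized symmetric matrices. With positive probability it is the vectorization of a positive definite matrix with positive entries. On that event $\zeta_2\in T_1$ and $Q(\zeta_2)=0$, while $Q>0$ on $T$ because $d\ge2$. So no minimizer over $T_1$ lies in $T$. But any weak limit of $\sqrt n\vect(\hat\rho\hat\rho')$ lies in the closed set $T$ almost surely. The same argument applies if $\tau\ge0$ is read as positive semidefiniteness.

(ii) Here $T=T_1$ and $\hat\tau=\max(\zeta_2,0)$. The true limit of the first block is $G-B\hat\tau$, and the printed one is $G-B(\zeta_2+\hat\tau)$. They coincide if $B=0$. Otherwise, by independence, the expected squared norm of the printed limit is larger by
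\[
|B|^2E\big[(\zeta_2+\hat\tau)^2-\hat\tau^2\big]=2|B|^2\operatorname{Var}(\zeta_2)>0 .
\]

(iii) Take $p=1$, $m=\beta X^2$ and $W\sim N(0,I_d)$. At the true value let $C=D=I_d$, $\delta=0$ and $X=W_1+\eta_X$. Consider three models:
\[
\text{(a) } Z=W_2+\eta_Z,\ g=e^{\delta Z};\qquad
\text{(b) } k=0,\ g=1;\qquad
\text{(c) } Z=\eta_Z,\ g=e^{\delta Z^2}.
\]

We first check the assumptions. Splitting the integral in \eqref{eq:lik} at $u=0$ gives $\psi=e^{\lambda_+}+e^{\lambda_-}$, where
\[
\lambda_\pm=\log\phi_{v+w}(y-\mu\pm b)+\log\Phi\Big(\frac{\pm bv-w(y-\mu)}{\sqrt{vw(v+w)}}\Big)
\]
and $\Phi$ is the standard normal cdf. The function $\log\Phi$ and its derivatives grow polynomially, and the derivatives of $\log(e^{\lambda_+}+e^{\lambda_-})$ in $\lambda_\pm$ are bounded. Near $\theta_0$, therefore, $\ell$ and its derivatives up to order six are bounded by a polynomial in $|Y|,|R|,|W|,g$ and $1/g$. On a small enough ball this gives a square-integrable envelope.

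For Assumption \ref{ass:first}, it suffices by Proposition \ref{prop:expansion}(ii) to show that $(a,0)'S=0$ forces $a=0$. The argument after \eqref{eq:score} gives $\dot f=\dot s=0$, and the first two cumulants then give $\dot\mu=\dot v=0$. In each model these four equations annihilate, in turn, the components of $a$ along $(\gamma,D,C)$, along $(\sigma_U^2,\delta)$, along $(\beta,\sigma_V\rho_V)$, and along $\sigma_V^2$. Models (a) and (b) also satisfy Assumption \ref{ass:relevance}. By local identification they satisfy Assumption \ref{ass:space} with $\bar\Theta$ a small half-ball.

Model (a) has $d=2$, so (i) applies to it.

In model (b), $d=1$. Put $\ell_\mu=\partial_\mu\log\psi$ and $\ell_w=\partial_w\log\psi$. At $\theta_0$ these are functions of $Y-\mu$, which is independent of $(X,W)$. By \eqref{eq:heat}, the $\beta$ entry of $\I_{12}$ is
\[
\sigma_U^2\,E[X^2(\eta_X^2-1)]\,E[\ell_\mu\ell_w]=2\sigma_U^2\,E[\ell_\mu\ell_w].
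\]
Since $\log\Phi$ is concave, $\partial_y\ell_\mu\ge1/(v+w)$. Writing $Y=\mu+\sqrt v\,N_1-\sqrt w\,|N_2|$, we get
\[
E[\ell_\mu\ell_w]=\int\ell_\mu\,\partial_w\psi\,dy=-\frac{E\big[|N_2|\,\partial_y\ell_\mu(Y)\big]}{2\sqrt w}<0 .
\]
So $\I_{12}\neq0$.

In model (c), take $A=\operatorname{diag}(0,1)$. Let $a$ have component $\sigma_U^2$ along $\sigma_U^2$, component $-\frac12$ along $\delta$, and zeros elsewhere. Then $2\dot s/s=1-Z^2$ and $\xi'A\xi-\tr(C^{-1}A)=Z^2-1$, so $(a,\vect A)'S=0$ by \eqref{eq:score}. Hence $\vect A$ is a null vector of the matrix defining $Q$. Adding any positive multiple of $\vect A$ to a minimizer of $Q$ on $T_1$ gives another minimizer. \qed

\end{document}
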